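# Covering Edges by BFS-Trees: The ln|V| Threshold Holds on Planar Subcubic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**— A monitor placed at a network node observes the links of a BFS-tree rooted at that node. The A-Problem asks for the fewest monitors that observe all links whichever trees are used. The E-Problem allows the trees to be chosen. Both can be approximated within $\ln|V|+1$, and matching lower bounds are known for general graphs. We prove that, for every fixed $\varepsilon>0$, both problems are NP-hard to approximate within $(1-\varepsilon)\ln|V|$ already on unweighted planar graphs of maximum degree three and arbitrarily large fixed girth. For the A-Problem the graphs can also be bipartite. Thus, unless P = NP, these restrictions do not improve even the leading constant of the approximation ratio. The proof embeds set cover instances with few sets into planar networks of almost linear size.

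**Classification:** Approximation Algorithms, BFS-tree, Planar Graphs, Network Monitoring

## I. INTRODUCTION

Measurement traffic competes with user traffic, so a network operator wants to watch every link from as few nodes as possible. Under shortest path routing, a monitor sees only the links of one shortest path tree. Breitbart, Dragan and Gobjuka [1] formulated two versions of the resulting placement problem. In the A-Problem the operator has no control over the trees. In the E-Problem the operator selects one tree for each monitor. They gave logarithmic approximation algorithms for both versions and stated a lower bound of $\ln|V|$ for general graphs.

This lower bound comes from set cover, whose incidence graphs are far from planar. Physical networks often have small degrees and few crossings, and covering problems such as dominating set have approximation schemes on planar graphs. One may therefore hope to improve on the greedy ratio for such networks.

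In this paper we show that, unless P = NP, the leading term $\ln|V|$ cannot be improved for either problem on planar graphs of maximum degree three (Theorem III.1). We know of no earlier proof that either problem is even NP-hard on planar graphs.

The proof has to overcome two difficulties. First, to preserve the constant in front of $\ln|V|$, an instance with $N$ elements must become a graph with only slightly more than $N$ nodes. This rules out drawing the incidence graph and replacing its crossings one by one. We use a recursive gadget instead. Second, a few well-placed monitors inside this gadget cover all of it. We therefore lay out many copies along lines in the plane. A monitor that represents a set serves many copies, whereas any monitor can bypass the set cover constraints of at most four.

Section II reviews earlier work. Section III defines the problems and states the main theorem. Section IV records the upper bounds against which it is tight. Section V contains the reduction, and Section VI concludes.

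## II. RELATED WORK

Bejerano and Rastogi [2] studied link monitoring with a prescribed routing tree at every node. The hardness results of [1] build on their technique.

Foucaud, Kao, Klasing, Miller and Ryan [3] studied *distance-edge-monitoring sets*. By their Lemma 5, these are exactly the feasible solutions of the A-Problem. They proved logarithmic inapproximability for graphs of small diameter and for bipartite subcubic graphs. They also proved NP-completeness for apex graphs, which become planar after one node is deleted. These are the results closest to ours, and none of them applies to planar graphs.

In the different *monitoring edge-geodetic set* problem, both ends of a monitored path must be selected. Bilò, Colli and Leucci [4] recently proved that problem NP-hard on planar graphs. Their inapproximability proof for general graphs, like ours, shares auxiliary monitors among many copies of one instance.

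We use several known tools. The set cover threshold is due to Feige [5], and its NP-hardness to Moshkovitz [6] and Dinur and Steurer [7]. It relies on a construction of Naor, Schulman and Srinivasan [8]. Weighted grids with L-shaped shortest paths were used to encode matrices by Gavoille, Peleg, Pérennes and Raz [9]. Abboud and Dahlgaard [10] paired such a grid with a mirror copy to cancel unwanted terms. Our gadget starts from these two ideas and applies them recursively to keep its size almost linear.

## III. MODEL

A network is a connected unweighted graph $G=(V,E)$ with distance function $d$. An edge $xy$ is *horizontal* with respect to a node $r$ if $d(r,x)=d(r,y)$. It is *unavoidable* by $r$ if every BFS-tree rooted at $r$ contains it.

**Observation 1:** An edge that is horizontal with respect to $r$ lies in no BFS-tree rooted at $r$. An edge that lies on all shortest paths from $r$ to some node is unavoidable by $r$.

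The two problems of [1] are as follows.

- **E-Problem:** Find a smallest set $R\subseteq V$ of *roots* for which some choice of one BFS-tree per root covers $E$.
- **A-Problem:** Find a smallest set $R\subseteq V$ for which every such choice covers $E$. Equivalently, each edge must be unavoidable by some root.

Denote the optima by $\mathrm{opt}_E$ and $\mathrm{opt}_A$. Let $\mathrm{opt}_0$ be the least size of a set $R$ such that no edge is horizontal with respect to all nodes of $R$. Then
$$\mathrm{opt}_0\le \mathrm{opt}_E\le \mathrm{opt}_A .$$

We describe networks using positive integer edge lengths. An edge of length $w$ stands for a path of $w$ unit edges, called a *thread*. All size bounds count the unit edges.

**Observation 2:** Let a thread have ends $u,v$, and let $r,r'$ be nodes not in its interior. If $d(r,v)-d(r,u)$ and $d(r',v)-d(r',u)$ differ by at least 3, then each edge of the thread is unavoidable by $r$ or by $r'$.

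*Proof:* Write the thread as $u=x_0,\dots,x_w=v$, and put $\mu(r)=(w+d(r,v)-d(r,u))/2\in[0,w]$. If $k+1<\mu(r)$, all shortest paths from $r$ to $x_{k+1}$ use $x_kx_{k+1}$. If $k>\mu(r)$, all shortest paths from $r$ to $x_k$ use it. Since $|\mu(r)-\mu(r')|>1$, the two values cannot both lie in $[k,k+1]$. ∎

Our main result is the following.

**Theorem III.1:** Fix $\varepsilon>0$ and an integer $g\ge5$. The input is an integer $K$ and a connected planar graph $G=(V,E)$ of maximum degree three and girth $g$.

1. If $g$ is odd, it is NP-hard to distinguish $\mathrm{opt}_A\le K$ from $\mathrm{opt}_0>(1-\varepsilon)K\ln|V|$. Hence both the A-Problem and the E-Problem are NP-hard to approximate within $(1-\varepsilon)\ln|V|$ on these graphs.
2. If $g$ is even, it is NP-hard to distinguish $\mathrm{opt}_A\le K$ from $\mathrm{opt}_A>(1-\varepsilon)K\ln|V|$, even when $G$ is also bipartite.

Part 1 also applies when a BFS-tree is prescribed at every node, however these trees are chosen, because that optimum lies between $\mathrm{opt}_E$ and $\mathrm{opt}_A$.

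## IV. APPROXIMATION ALGORITHMS

The greedy algorithm approximates the A-Problem within $\ln|V|+1$ [1]. For the E-Problem, [1] states the ratio $O(\ln|V|)$. Standard matching arguments give the explicit constant. They also show that part 2 of Theorem III.1 has no analogue for the E-Problem unless P = NP.

**Lemma IV.1:** The E-Problem can be approximated within $\ln|V|+1$ in polynomial time. For fixed $\Delta$, it can be solved exactly in polynomial time on bipartite graphs of maximum degree $\Delta$.

*Proof:* A *slot* of a root $r$ is a pair $(r,v)$ with $v\ne r$. It *accepts* each edge that joins $v$ to a node closer to $r$. A BFS-tree rooted at $r$ is a choice of one accepted edge per slot. So the largest number $F(R)$ of edges that $R$ can cover is the size of a maximum matching between its slots and $E$.

This is the rank of the slots of $R$ in a transversal matroid. Hence $F$ is integer-valued, monotone, submodular and computable in polynomial time, with $F(\emptyset)=0$. For such functions, the greedy algorithm reaches $F(R)=F(V)$ with at most $1+\ln\max_rF(\{r\})$ times the minimum number of elements [11]. Here $F(V)=|E|$ and $F(\{r\})=|V|-1$.

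In a bipartite graph no edge is horizontal. Given any $\Delta$ roots, each edge is accepted by exactly $\Delta$ slots, and each slot accepts at most $\Delta$ edges. Hall's theorem gives $\mathrm{opt}_E\le\Delta$, so it suffices to test all sets of at most $\Delta$ roots. ∎

## V. LOWER BOUND

Let $S_1,\dots,S_m$, with $m\ge10$, be sets with union $\{1,\dots,N\}$. Let $\tau$ be the size of a smallest subcover. We prove the following reduction.

**Theorem V.1:** There is an absolute constant $c$ with the following property. For fixed integers $g\ge5$ and $h\ge1$, one can construct in polynomial time a connected planar graph $G$ of maximum degree three and girth $g$, with at most $gN^{1+c/h}m^{ch}$ nodes, such that
$$\frac{\tau m^{22}}{1+4/m}\le \mathrm{opt}_A(G)\le\Big(1+\frac cm\Big)\tau m^{22}.$$
If $g$ is odd, the lower bound also holds for $\mathrm{opt}_0(G)$. If $g$ is even, $G$ is bipartite.

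Subsections A and B build the gadget, and Subsection C builds the layout. Subsections D and E combine them to prove Theorem V.1. Subsection F derives Theorem III.1.

### A. Routing from sets to elements

Put $B=\lceil N^{1/h}\rceil$.

**Lemma V.1:** One can construct in polynomial time a plane graph with positive integer lengths, of total length $N^{1+O(1/h)}m^{O(h)}$, with the following properties.

1. Its outer face contains *inputs* $\rho_1,\dots,\rho_m$ in this order, followed by $B^h$ *outputs* $\lambda_j$. Inputs have degree 1, outputs have degree $m$, and other nodes have degree at most 4.
2. The shortest path $\pi_{ij}$ from $\rho_i$ to $\lambda_j$ is unique and has $O(hBm)$ weighted edges.
3. The last edge $e_{ij}$ of $\pi_{ij}$ lies on no other path $\pi_{i'j'}$.

*Proof:* We first build a *switch*. Put $\omega=Bm+1$ and $L=2m\omega$. For $1\le i\le m$ and $1\le r\le Bm$, take

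- a vertical edge from $(i,r-1)$ to $(i,r)$, of length $L$;
- a horizontal edge from $(i,r)$ to $(i-1,r)$, of length $2(\omega-r)$.

The inputs are the nodes $(i,0)$. Let $L'$ be the total length of this grid plus $Lm+m^2+1$. For $0\le p<B$, add an *outlet* $\gamma_p$. For $1\le k\le m$, join it to $(0,pm+k)$ by its *$k$th exit edge*, of length $L'+L(m-k)+k^2$. The switch is plane, with the inputs and then the outlets on its outer face. Its total length is $T^*=(Bm)^{O(1)}$.

Within the grid, the unique shortest path from $(i,0)$ to $(0,r)$ follows column $i$ and then row $r$. Its length is $Lr+2i(\omega-r)$. Indeed, a path that goes beyond row $r$ has length at least $L(r+2)$, which is larger. Any other path needs at least $r$ vertical and $i$ horizontal edges, and row $r$ has strictly the shortest horizontal edges available to it.

By the choice of $L'$, a shortest path from $(i,0)$ to $\gamma_p$ uses just one exit edge. If this is the $k$th, the length is
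$$L'+L(p+1)m+2i(\omega-pm)-i^2+(k-i)^2 .$$
Thus the shortest path is unique and has $k=i$. For fixed $p$, its length varies with $i$ by at most $2m\omega+m^2\le5Bm^2$.

We now define graphs $F_0,\dots,F_h$. The graph $F_0$ is a star with $m$ unit edges, whose center is the output. Let $V_t$ be the maximum of $|d(\rho_i,\lambda)-d(\rho_{i'},\lambda)|$ over all $i,i'$ and all outputs $\lambda$ of $F_t$. Thus $V_0=0$. To obtain $F_{t+1}$, multiply the lengths of the switch by $V_t+1$. Then replace each outlet by a copy of $F_t$, attaching the $k$th exit edge to the $k$th input. This preserves planarity and the required order on the outer face.

Consider a path in $F_{t+1}$ from input $i$ to an output in copy $p$. Its switch edges form a walk from $(i,0)$ to $\gamma_p$. If this walk is not the shortest path of the switch, it loses at least $V_t+1$. Entering copy $p$ at another input gains at most $V_t$. So a shortest path follows the shortest path of the switch and continues from input $i$ of the copy. Properties 2 and 3 follow by induction.

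We also get $V_{t+1}\le5Bm^2(V_t+1)+V_t$, so $V_t+1\le(6Bm^2)^t$. The total lengths satisfy $T_0=m$ and $T_{t+1}\le BT_t+T^*(6Bm^2)^t$. Therefore
$$T_h\le(m+hT^*)(6Bm^2)^h=N^{1+O(1/h)}m^{O(h)}.\qquad∎$$

### B. The gadget

Let $\delta\ge g$ be an integer, to be fixed in Subsection D. We modify the graph of Lemma V.1 in four steps.

1. Multiply all lengths by an even integer $\kappa$, chosen below.
2. For each $j\le N$, attach a pendant edge of length $8\delta$ to $\lambda_j$ in the outer face. Call it a *stalk*, call its new end $u_j$, and extend each $\pi_{ij}$ to $u_j$.
3. Replace each node of degree $k\ge4$ by a path of $k$ nodes with edges of length 2. Attach the old edges to these nodes in their cyclic order, and route the paths $\pi_{ij}$ through the new paths.
4. Keep only the union of the paths $\pi_{ij}$ with $j\le N$.

Step 3 lengthens each $\pi_{ij}$ by $O(hBm)$ and shortens no path. We can therefore take $\kappa=20\delta+O(hBm)$ so that every other path from $\rho_i$ to $u_j$ is longer than $\pi_{ij}$ by at least $20\delta$. Call the resulting plane subcubic graph $Z$. Let $y_j$ be the other end of the stalk at $u_j$.

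Take a copy $Z^-$ of $Z$ and a mirror image $Z^+$. Superscripts indicate the copy. In $Z^+$, lengthen $e_{ij}$ by $8\delta$ whenever $j\notin S_i$. By property 3, each $\pi_{ij}^+$ grows by at most $8\delta$, so it remains a unique shortest path in $Z^+$.

Join $u_j^+$ to $u_j^-$ by two *central edges*, of lengths $2$ and $g-2$. They form the *central cycle* of $j$. This cycle and the two adjacent stalks form the *connector* of $j$. The resulting graph is the gadget $D$.

Let $o$ be the node at distance 2 from $\rho_m^-$ on its pendant thread. The *ports* of $D$ are
$$\rho_m^+,\dots,\rho_1^+,\ \rho_1^-,\dots,\rho_m^-,\ o .$$
Drawing the two halves symmetrically shows that $D$ is planar, with the ports accessible from the outer face in this cyclic order. Its size is $\delta N^{1+O(1/h)}m^{O(h)}$.

*Folding* maps both halves onto $Z$ and contracts each central cycle to $u_j$. It never lengthens a walk, and it saves at least 2 for each central edge traversed. Every path in $D$ from $o$ to $u_j^+$ traverses a central edge. Hence
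$$d_D(o,u_j^+)=d_D(o,u_j^-)+2. \tag{1}$$

Now suppose that $D$ is attached to a larger network only at its ports. For a node $r$ outside $D$, put
$$\Delta_j(r)=d(r,y_j^-)-d(r,y_j^+).$$
Call $r$ *blind to $j$* if $d(r,u_j^+)=d(r,u_j^-)+2$.

**Lemma V.2:** The following hold for nodes $r,r'$ outside $D$.

1. If $\Delta_j(r)\le-2$, then $r$ is blind to $j$.
2. If $\Delta_j(r)\ge5$ and $\Delta_j(r')\le-5$, every unit edge of the connector of $j$ is unavoidable by $r$ or by $r'$.
3. Some unit edge of the central cycle of $j$ is unavoidable by no node blind to $j$. If $g$ is odd, this edge is horizontal with respect to all such nodes.

*Proof:* The connector is attached only at $y_j^+$ and $y_j^-$, so
$$d(r,u_j^\pm)=8\delta+\min\{d(r,y_j^\pm),\ d(r,y_j^\mp)+2\}.$$
This gives part 1.

In part 2, the difference $d(\cdot,u_j^+)-d(\cdot,y_j^+)$ equals $8\delta$ for $r$ and is at most $8\delta-3$ for $r'$. The other stalk is symmetric. The difference $d(\cdot,u_j^-)-d(\cdot,u_j^+)$ equals $2$ for $r$ and $-2$ for $r'$. Observation 2 now applies to all four threads.

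If $r$ is blind to $j$, its distance to a node of the central cycle is $d(r,u_j^-)$ plus the distance from $u_j^-$ along the cycle. For odd $g$, the edge opposite $u_j^-$ is therefore horizontal. For even $g$, the node opposite $u_j^-$ has two neighbors closer to $r$, so neither of its edges is unavoidable. ∎

Call a node $r$ outside $D$ an *$(i,\theta)$-observer* if there are numbers $\alpha^+$ and $\alpha^-=\alpha^++\theta$ such that:

- for each sign, some path from $r$ to $\rho_i^\pm$ has length $\alpha^\pm$;
- every shortest path from $r$ to a node of $D$ consists of such a path, for one of the two signs, followed by a path inside $D$.

**Lemma V.3:** Let $r$ be an $(i,\theta)$-observer with $3\delta\le|\theta|\le5\delta$. For every $j$, all unit edges of $\pi_{ij}^+$ and $\pi_{ij}^-$ outside the stalks are unavoidable by $r$. If $\theta>0$ and $j\in S_i$, then $\Delta_j(r)\ge3\delta$. Otherwise $\Delta_j(r)\le-3\delta$.

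*Proof:* Put $d_0=d_Z(\rho_i,y_j)$. The route from $r$ to $y_j^\pm$ through $\rho_i^\pm$ and along $\pi_{ij}^\pm$ has length at most
$$\max(\alpha^+,\alpha^-)+d_0+8\delta.$$
Consider a route from $r$ through either port $\rho_i^+$ or $\rho_i^-$ whose part in $D$ uses a central edge. This part folds to a walk from $\rho_i$ to $y_j$ that traverses some stalk twice. So the route has length at least
$$\min(\alpha^+,\alpha^-)+d_0+16\delta,$$
which is larger because $|\theta|\le5\delta$.

Thus every shortest path to $y_j^\pm$ enters at $\rho_i^\pm$ and stays in that half, where it must follow $\pi_{ij}^\pm$. Observation 1 gives the first claim. It also follows that $\Delta_j(r)=\theta$ if $j\in S_i$, and $\Delta_j(r)=\theta-8\delta$ if $j\notin S_i$. ∎

### C. The layout

The layout depends only on $m$. It consists of many *cables*, each of which will carry one copy of $D$. A cable has $2m$ triangular *windows*. Nodes in window $2i$ will represent $S_i$. Nodes in window $2i-1$ will cover the paths $\pi_{ij}^\pm$ outside the stalks while remaining blind to every element.

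Put
$$Q=m^2,\quad P=m^4,\quad M=P^4,\quad H=m^{20},\quad \eta=\frac1{(2m+1)^2MP}.$$
For $1\le k\le2m$, let $X_k=kM$ if $k$ is odd, and $X_k=kM+M/Q$ if $k$ is even. Let $x_k=X_k-16P^2$ for these $k$, and let $x_{2m+1}=(2m+1)M$. Define
$$f(x)=\sum_{k=1}^{2m}\max\Big\{0,\ 2P^2-\frac{|x-X_k|}8\Big\}.$$
The summands have disjoint supports inside $(0,x_{2m+1})$. For $1\le k\le 2m+1$ and $0\le x\le x_k$, define
$$\zeta_k(x)=k\eta\min\{x,\ x_k-x\}.$$
Then $0\le\zeta_k\le1/(2P)$.

There is one cable for each pair of integers $(a,b)$ with $1\le a\le H$ and $1\le b\le P$. Write $\ell(x)=aM+bx+b^2$. The cable consists of the following curves.

- For $1\le k\le2m+1$, the *upper rail* $k$ is $y=\ell(x)+\zeta_k(x)$, and the *lower rail* $k$ is $y=\ell(x)-f(x)-\zeta_k(x)$, for $0\le x\le x_k$. Both run from the *source* $s=(0,\ell(0))$ to $z_k=(x_k,\ell(x_k))$.
- For $k\le2m$, *window* $k$ is the closed triangle given by $|x-X_k|\le16P^2$ and $\ell(x)-f(x)\le y\le\ell(x)$. Its left corner is $z_k$. We draw its boundary.
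- For $k\le2m$, we draw a segment from $z_k$ to the *terminal* $t_k=(X_k,aM+bX_k)$, which lies in the interior of window $k$.

The curves with index $k$ form *strand* $k$. Strand $2m+1$ is a simple closed curve, called the *ring*. If $k<k'$, then $\zeta_k<\zeta_{k'}$ on $(0,x_k]$, and window $k$ ends before $x_{k'}$. Hence distinct strands of a cable meet only at $s$, and the ring encloses all other strands.

Every segment of the cable has slope within $1/4$ of $b$. We say that it has *class* $b$. Distinct cables of the same class are disjoint, and all sources are distinct.

The *band* of a cable is the set of points $(x,y)$ with
$$|y-\ell(x)|\le\frac1{2P}\qquad\text{or}\qquad|y+f(x)-\ell(x)|\le\frac1{2P}.$$
A point outside the band lies either strictly outside the ring or in a window. The source lies in the band.

**Lemma V.4:**

1. Every point lies in the bands of at most four cables.
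2. Every point lies in at most $P/Q$ windows of even index.
3. Over all cables, there are at most $H+2mP$ distinct terminals with a given odd index, and at most $Q(H+3mP)$ with a given even index.

*Proof:* Suppose that three cables $(a_t,b_t)$, $t=1,2,3$, satisfy the same one of the two band inequalities at some point. Their classes are distinct. Combine the three inequalities with coefficients $c_1=b_2-b_3$, $c_2=b_3-b_1$ and $c_3=b_1-b_2$. Since $\sum c_t=\sum c_tb_t=0$ and $\sum|c_t|<2P$, we get
$$\Big|M\sum c_ta_t+\sum c_tb_t^2\Big|<1 .$$
But $|\sum c_tb_t^2|=|c_1c_2c_3|$ is an integer strictly between $0$ and $M$. This contradiction proves part 1.

For odd $k$, the height of $t_k$ is $M(a+bk)$. For even $k$, it is $(M/Q)\big(Q(a+bk)+b\big)$. This gives part 3. In the even case the height determines $b$ modulo $Q$, and then each choice of $b$ determines $a$. So at most $P/Q$ cables share that terminal.

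Windows with different indices are disjoint. Every point of a window differs in height from its terminal by at most $18P^3$, while $M/Q\ge100P^3$. Hence even windows with a common point have the same terminal, which proves part 2. ∎

Mark all endpoints, bends and intersection points of the cables. Through each marked abscissa draw a vertical segment that extends above and below all cables. We call these segments *poles* and give them class 0.

A cable has $O(m^2)$ segments. Two cables $(a,b)$ and $(a',b')$ can meet only if $|a-a'|=O(mP)$, and their intersection abscissas depend only on $b$, $b'$ and $a-a'$. Therefore the number of poles is
$$O(m^4\cdot P^2\cdot mP)=O(m^{17}). \tag{2}$$

Let $\Gamma$ be the plane graph formed by the cables and poles, with a node at every endpoint, bend and intersection. It is connected through the pole $x=0$ and has $m^{O(1)}$ nodes, each lying on a pole. A path is *$b$-monotone* if it uses only edges of class $b$ and traverses them rightwards, or upwards when $b=0$.

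**Lemma V.5:** One can compute positive integer lengths, bounded by $m^{O(1)}$, for the edges of $\Gamma$ with the following property. If a $b$-monotone path from $u$ to $v$ exists, then the shortest paths from $u$ to $v$ are exactly the $b$-monotone ones.

*Proof:* Define
$$\varphi_0(x,y)=3Py,\qquad \varphi_b(x,y)=(10P^2-b^2)x+2by\quad(1\le b\le P).$$
Orient all edges rightwards or upwards. Along an edge of slope $\sigma$ and horizontal extent $\xi$, the function $\varphi_b$ with $b\ge1$ increases by
$$\xi\big(10P^2+\sigma^2-(\sigma-b)^2\big)>0.$$
The function $\varphi_0$ increases by a positive amount of at most $4P^2\xi$. Since $\sigma$ is within $1/4$ of the class of the edge, the function of that class increases by at least $\xi/2$ more than any other. Along a vertical edge of height $\xi$, all the functions increase, and $\varphi_0$ increases by at least $P\xi$ more than any other.

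Node coordinates are rationals with numerators and denominators bounded by $m^{O(1)}$. So every such $\xi$ is at least $m^{-O(1)}$. Choose an integer $J=m^{O(1)}$ for which all the margins above, multiplied by $J$, are at least 3. Put $\psi_b=\lfloor J\varphi_b\rfloor$, and give each edge of class $b$ the increase of $\psi_b$ as its length.

Along that edge, every other $\psi_{b'}$ increases by a nonnegative and strictly smaller amount. Thus any path from $u$ to $v$ has length at least $\psi_b(v)-\psi_b(u)$, with equality exactly when it is $b$-monotone. ∎

In particular, each pole is the unique shortest path between its ends, and the two rails of a strand have equal length.

**Lemma V.6:** Fix a cable with source $s$, and let $v\ne s$ be a node of $\Gamma$.

1. If $v$ lies in window $k$, every shortest path from $s$ to $v$ begins with the whole upper rail $k$ or the whole lower rail $k$.
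2. If $v$ lies on or outside the ring, every shortest path from $s$ to $v$ begins with a ring edge or a vertical edge.

*Proof:* Let $b$ be the class of the cable. Every node of a strand is reached from $s$ by a $b$-monotone path. Suppose that a shortest path from $s$ visits a node $w\ne s$ of some strand. By Lemma V.5, its part up to $w$ is $b$-monotone. This part stays in the strand of $w$, because strands meet only at $s$ and the other cables of class $b$ are disjoint from this one.

In case 1, planarity forces the path to visit the boundary of window $k$. A $b$-monotone path from $s$ to that boundary begins with a whole rail $k$.

In case 2, a path that begins on a rail $k\le2m$ enters the interior of the ring. It must then visit the ring at a node other than $s$. By the previous paragraph its first edge belongs to the ring, a contradiction. ∎

### D. The network

Set $\delta=g+4|E(\Gamma)|$ and build the gadget $D$. We replace every node $v$ of $\Gamma$ by a connected *cluster* $C_v$.

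- An end of a pole remains a single node.
- Any other non-source node, with $t$ nonvertical edges, becomes a vertical path of $t$ nodes with edges of length 2. The two pole edges attach to its ends. The nonvertical edges attach to distinct nodes, preserving their order on each side.
- A source becomes a vertical path of three nodes with edges of length 2, together with its own copy of $D$. The top node receives the upward pole edge and the upper ring edge. The bottom node receives the downward pole edge and the lower ring edge. The middle node is joined to $o$ by a *link* of length 2. The upper rails $2i-1$ and $2i$ attach to $\rho_i^+$, and the lower rails $2i-1$ and $2i$ attach to $\rho_i^-$.

The non-source clusters have total length at most $\delta$.

Multiply the lengths of all edges of $\Gamma$ by an even integer $\Lambda$. Then, in each cable, add $4\delta$ to the first edge of every lower rail $2i$ and every upper rail $2i-1$, for $1\le i\le m$. Let $W$ be the total length of all clusters plus the sum of all these additions. We take $\Lambda$ to be the least even integer with $\Lambda\ge W+2$. Replacing edges by threads gives the network $G$.

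The order of the ports agrees with the order of the rails at a source, so $G$ is planar. It is connected and has maximum degree three. Every cycle other than a central cycle contains a thread of length at least $g$, so the girth is $g$. For even $g$ all lengths are even, so $G$ is bipartite. The size of $G$ is at most $m^{O(1)}$ times that of $D$, which is the bound claimed in Theorem V.1.

For $x\in C_u$ and $y\in C_v$ we have
$$\Lambda d_\Gamma(u,v)\le d_G(x,y)\le\Lambda d_\Gamma(u,v)+W. \tag{3}$$
Since $W<\Lambda$, contracting the clusters turns every shortest path from $x$ to $y$ into a shortest path of $\Gamma$. We call the latter its *projection*. In particular, such a path never returns to a cluster that it has left.

**Lemma V.7:** Fix a cable and its copy of $D$. Let $r\in C_v$, where $v$ lies in window $k\in\{2i-1,2i\}$. Then $r$ is an $(i,\theta)$-observer. Here $3\delta\le\theta\le5\delta$ if $k$ is even, and $-5\delta\le\theta\le-3\delta$ if $k$ is odd.

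*Proof:* Consider the paths from $r$ that project to shortest paths from $v$ to $s$ and stop on reaching $C_s$. By Lemma V.6, each ends by following one of the two rails $k$. Both rails occur, since they have equal length in $\Gamma$. Let $\alpha^+$ and $\alpha^-$ be the least lengths of such paths along the upper and the lower rail, respectively.

Every shortest path from $r$ into $D$ begins with one of these minimum-length paths. It then stays in $C_s$, and hence in $D$, because the link is a bridge of $C_s$. So $r$ is an $(i,\theta)$-observer with $\theta=\alpha^--\alpha^+$.

Take a path attaining one of the two minima. Keep it until it first reaches $C_{z_k}$, and continue along the other rail. Apart from the addition of $4\delta$, this increases its length by at most the total length of the non-source clusters, which is at most $\delta$. Applying this in both directions gives $|\theta-4\delta|\le\delta$ for even $k$, and $|\theta+4\delta|\le\delta$ for odd $k$. ∎

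### E. The number of roots

We now prove the two inequalities of Theorem V.1.

*Upper bound.* Let $I$ index a set cover of size $\tau$. Place roots at both ends of every pole. Also place one root in the cluster of every terminal of odd index, and one in the cluster of every terminal of index $2i$ with $i\in I$. By Lemma V.4 and (2), the number of roots is at most
$$O(m^{17})+m(H+2mP)+\tau Q(H+3mP)=\big(1+O(1/m)\big)\tau m^{22}.$$
We check that every unit edge is unavoidable by some root.

Each pole, including the vertical paths of its clusters, is the unique shortest path in $G$ between its ends. So its edges are unavoidable by its top end. Likewise, the shortest path from the top of the pole $x=0$ to any copy of $o$ follows that pole and then the link. This accounts for the links.

Let $uv$ be a nonvertical edge of $\Gamma$, and let $\bar u\in C_u$ and $\bar v\in C_v$ be the ends of its thread. Let $r,r'$ be the ends of the pole through $u$. Since $v$ is not on that pole,
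$$d_\Gamma(r,u)+d_\Gamma(r',u)<d_\Gamma(r,v)+d_\Gamma(r',v).$$
So one of $r,r'$ is strictly closer to $u$ than to $v$ in $\Gamma$. By (3), it is closer to $\bar u$ than to $\bar v$ in $G$ by at least $\Lambda-W\ge2$. Symmetrically, an end of the pole through $v$ is closer to $\bar v$ by at least 2. Observation 2 covers the thread.

It remains to consider a copy of $D$. By Lemmas V.7 and V.3, the roots at the odd terminals of its cable cover everything outside the connectors. These roots have $\Delta_j\le-3\delta$ for all $j$. For each $j$, choose $i\in I$ with $j\in S_i$. The root at $t_{2i}$ has $\Delta_j\ge3\delta$. Lemma V.2 then covers the connector of $j$.

*Lower bound.* Let $R$ be feasible for the A-Problem. If $g$ is odd, assume only that no edge is horizontal with respect to all of $R$.

Give each node of $G$ a *location* in the plane. The nodes of $C_v$ are located at $v$. The interior nodes of the thread of an edge of $\Gamma$ are located at the midpoint of that edge. Call a cable *clean* if no root is located in its band. By Lemma V.4, at least $HP-4|R|$ cables are clean.

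Fix a clean cable. No root lies in its copy of $D$, since the source is in the band. We claim that a root $r$ is blind to $j$ unless it is located in a window $2i$ with $j\in S_i$.

We will use the fact that an interior node of the thread of an edge of $\Gamma$ is blind to $j$ whenever both ends of the thread are. This holds because every path from it into $D$ passes through one of these ends.

Suppose first that $r$ is located in a window that has odd index, or has index $2i$ with $j\notin S_i$. By Lemmas V.7, V.3 and V.2, all nodes in the clusters of this closed window are blind to $j$. An edge of $\Gamma$ with its midpoint in the window has both ends in the window. So $r$ is blind to $j$.

Suppose next that $r$ is located strictly outside the ring. Let $x$ be a node on the vertical path of $C_s$, or in a cluster $C_v$ with $v\ne s$ on or outside the ring. By Lemma V.6 and the projection property, every shortest path from $x$ into $D$ enters through the link and then stays in $D$. By (1), $x$ is blind to $j$. The root $r$ is either such a node or an interior node of a thread between two such nodes. This proves the claim.

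By part 3 of Lemma V.2, for every $j$ some root is not blind to $j$. So the indices $i$ for which a root is located in window $2i$ form a set cover. Each clean cable therefore has at least $\tau$ even windows in which a root is located. Part 2 of Lemma V.4 gives
$$|R|\,\frac PQ\ \ge\ \tau\,(HP-4|R|).$$
Since $\tau\le m$,
$$|R|\ \ge\ \frac{\tau HQ}{1+4\tau Q/P}\ \ge\ \frac{\tau m^{22}}{1+4/m}.$$
This completes the proof of Theorem V.1. ∎

### F. Proof of the main theorem

We need hard set cover instances with far fewer sets than elements. The known reduction [5], [6], [7] provides them. We repeat its argument only to make the bound on $m$ explicit.

**Lemma V.8:** Fix $0<\gamma\le1/10$. Given an integer $K$ and a set cover instance with $1/\gamma\le m\le N^\gamma$, it is NP-hard to distinguish $\tau\le K$ from $\tau>(1-\gamma)K\ln N$.

*Proof:* A label cover instance has a bipartite graph with sides $U$ and $U'$, a probability distribution on its edges, and a partial map $p_e:\Sigma\to\Sigma$ for each edge $e$. A labeling satisfies $e=uv$, with $u\in U$ and $v\in U'$, if $p_e$ sends the label of $v$ to the label of $u$. The value of the instance is the largest probability, over all labelings, that a random edge is satisfied. We use two published results.

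- For instances of size $n$ with $|\Sigma|\le n$, it is NP-hard to distinguish value 1 from value at most $(\log n)^{-3}$ [7, Corollary 1.4].
- For fixed $q\ge2$, there is a family $\mathcal F$ of at most $(q/(q-1))^kk^{O(\log k)}\log|\Sigma|$ maps $\Sigma\to\{1,\dots,q\}$ with the following property. If one value is forbidden for each of at most $k$ labels, some map in $\mathcal F$ avoids all forbidden values. The family can be constructed deterministically in time polynomial in this bound and $|\Sigma|$. These are the anti-universal sets of [8].

We may assume that $n$ is large, that $|\Sigma|=n$, and that all edges and nodes have positive probability. Choose a small constant $\beta>0$ and then a large constant $C$. Put $q=\lceil1/\beta\rceil+1$ and $k=\lceil C\ln n\rceil$.

Give each $v\in U'$ of marginal probability $\mu_v$ exactly $\lceil\mu_v|U'|/\beta\rceil$ copies. Let $K\le(1+\beta)|U'|/\beta$ be the total number of copies. If we draw $v$ from the marginal and then a uniform copy of $v$, each copy has probability at most $(1+\beta)/K$.

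A *query* consists of a node $u\in U$ and $q$ pairs $(e_t,w_t)$. Here $e_t$ is an edge at $u$, and $w_t$ is a copy of its other end. The elements of the set cover instance are the pairs of a query and a map $\chi\in\mathcal F$. There is one set for each copy $w$ and label $\sigma$. It contains an element if $w_t=w$ and $\chi(p_{e_t}(\sigma))=t$ for some $t$.

A labeling of value 1 gives a cover by $K$ sets. In particular, an instance whose sets do not cover all elements can be rejected at once.

Conversely, suppose that a cover has at most $(1-\beta)Kk/((1+\beta)q)$ sets. Let $A(w)$ be the list of labels it selects for copy $w$. Draw $u$ from its marginal. Then draw the $q$ pairs independently, using the conditional edge distribution at $u$ and uniform copies. The expectation of $\sum_t|A(w_t)|$ is at most $(1-\beta)k$. So this sum is at most $k$ with probability at least $\beta$.

For such a query, the sets $p_{e_t}(A(w_t))$ cannot be pairwise disjoint. Otherwise we could forbid the value $t$ on the $t$th set and obtain an uncovered element. By symmetry, with probability at least $\beta/q^2$ the first two of these sets intersect and both lists have size at most $k$.

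Label each $v\in U'$ by a random member of the list of a random copy. Independently, label each $u\in U$ by drawing a pair $(e,w)$ at $u$ and applying $p_e$ to a random member of $A(w)$. Use an arbitrary label whenever this is undefined. The expected value is at least $\beta/(q^2k^2)>(\log n)^{-3}$. Hence every no-instance has
$$\tau>\frac{(1-\beta)Kk}{(1+\beta)q}.$$

The logarithm of the number of elements is at most $k/(q-1)+O_\beta(\ln n)$. For large $C$, this is at most $(1+\beta)k/(q-1)$. Duplicate elements until $N=\lfloor e^{(1+\beta)k/(q-1)}\rfloor$, which is polynomial in $n$. The number of sets is $m=Kn=O_\beta(n^2)$, so $1/\gamma\le m\le N^\gamma$ for large $C$ and $n$. In a no-instance,
$$\tau>\frac{(1-\beta)(q-1)}{(1+\beta)^2q}\,K\ln N\ \ge\ (1-\gamma)K\ln N$$
when $\beta$ is small enough. ∎

*Proof of Theorem III.1:* We may assume $\varepsilon<1$. Choose $h$ with $c/h\le\varepsilon/2$. Apply Theorem V.1 to an instance from Lemma V.8, and put $K'=\lfloor(1+c/m)Km^{22}\rfloor$. If $\tau\le K$, then $\mathrm{opt}_A\le K'$.

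Since $1\le\ln m\le\gamma\ln N$, we have
$$\ln|V|\le\big(1+\varepsilon/2+\gamma(ch+\ln g)\big)\ln N.$$
If $\tau>(1-\gamma)K\ln N$, the lower bound of Theorem V.1 therefore exceeds
$$\frac{(1-\gamma)\,K'\ln|V|}{(1+4\gamma)(1+c\gamma)\big(1+\varepsilon/2+\gamma(ch+\ln g)\big)} .$$
For a sufficiently small constant $\gamma$, this is greater than $(1-\varepsilon)K'\ln|V|$. The bound applies to $\mathrm{opt}_0$ when $g$ is odd. When $g$ is even, it applies to $\mathrm{opt}_A$ and the graph is bipartite. ∎

## VI. CONCLUSION

Unless P = NP, the best polynomial-time approximation ratio for both the A-Problem and the E-Problem has leading term $\ln|V|$ on planar subcubic networks, even under any fixed lower bound on the girth. On bipartite networks of this kind the two problems separate: the A-Problem keeps the same threshold, while the E-Problem is solvable in polynomial time. Our networks contain long threads and large faces. We leave open whether better ratios are possible for planar networks whose faces have bounded length.
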